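# Voting over Copied Sources: A Golden-Ratio Guarantee for Discriminative Data Fusion

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

SLiMFast resolves conflicts by a vote with one learned weight per source. We ask how much this loses against a Bayes rule that knows who copies from whom. We study binary claims that spread along an arbitrary tree, in which every link may drop or corrupt a claim. On every such tree, the best fixed weights retain at least a fraction

$$\kappa=\frac{3-\sqrt5}{2}\approx0.382$$

of the Bayes error exponent. Logistic regression achieves this guarantee from ground truth, without knowing the tree. The constant, which is the inverse square of the golden ratio, is optimal. It remains optimal if the model is given pairwise copying features, or interaction features of any fixed order. If a claim can reach a source along two routes, no positive constant exists.

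## 1. INTRODUCTION

The SLiMFast framework of Joglekar et al. [1] treats data fusion as logistic regression over the reports of sources. Its largest gains over Naive Bayes occur on news data, where outlets copy one another. Its authors attribute these gains to the absence of an independence assumption. The model does have a different restriction: the weight of a source does not depend on which other sources report.

**Example 1.** *A wire service issues a claim, and each of two outlets reprints it with probability 1/2. One reprint is exactly as informative as two. No nonzero weights express this, because the weights of two reprints add. If the outlets have copiers of their own, one claim may receive a single vote while an equally reliable claim receives hundreds.*

**The Need for a Comparison with Bayes.** The generalization bounds in [1] compare the learned weights with other weights. They leave open whether any weights are good under copying. We therefore ask: *if full knowledge of the copying structure gives error $\varepsilon$, what error can one weight per source guarantee?*

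**The Need to Assess Copying Features.** Appendix D of [1] adds a feature for each pair of sources. We also ask whether such features improve the guarantee.

*Our Approach.* We model copying by a tree with hidden intermediaries and place no limit on its depth or degrees. We obtain three results.

(1) The answer to the first question is $\varepsilon^{\kappa-o(1)}$, provided that first-hand observers have accuracy bounded away from one. The underlying inequality between error exponents needs no such condition.

(2) The power $\kappa$ cannot be increased, even with features of any fixed order.

(3) The tree structure is needed. With two routes to a source, weighted voting can lose an arbitrarily large share of the exponent.

Earlier comparisons between linear and optimal inference on general trees use second moments [5–8], which give error bounds that decay only polynomially in the signal. Exponential moment bounds are known for particular families of trees, with constants that depend on the model [9, 10]. To our knowledge, no universal comparison of error exponents was known, with any constant.

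*Summary of Contributions.* Section 2 defines the model. Section 3 states the guarantees, and Section 4 states the matching limits. Section 5 discusses earlier work. All proofs are in the Appendix.

## 2. PRELIMINARIES

An object has a uniformly random true value $T\in\{-1,1\}$. Each source $s\in S$ gives a report $X_s\in\{-1,0,1\}$, where $0$ denotes silence. Logarithms are natural.

**Definition 1** (Provenance Tree). *A provenance tree is a finite rooted tree whose leaves are the sources. Each edge $e$ has a selectivity $p_e\in(0,1]$ and an accuracy $A_e\in(1/2,1]$. The root holds $T$. Each other node holds its parent's value times an independent variable $\omega_e$, which equals $1$, $-1$ or $0$ with probabilities $p_eA_e$, $p_e(1-A_e)$ and $1-p_e$.*

The children of the root are first-hand observers, and deeper nodes are copiers. An internal node that also publishes is represented by attaching a leaf to it. Depth one gives independent sources.

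We write $X=TY$, where $Y_s$ is the product of the $\omega_e$ on the path to $s$. Let $P$ be the law of $Y$.

For binary values, SLiMFast's posterior log-odds are $w\cdot X$. Since it has an indicator feature for each source, every $w\in\mathbb R^S$ is available, with or without domain features. We keep both values as candidates even when only one is reported, because all sources may repeat the same mistake. Counting ties as errors, the vote has error $\mathrm{err}(w)=\Pr(w\cdot Y\le0)$. The Bayes rule, which knows the tree and its parameters, has error $\mathrm{err}^*=\frac12\sum_x\min\{P(x),P(-x)\}$.

**Definition 2** (Exponents). *The Bayes exponent and the voting exponent are*

$$C=-\log\sum_x\sqrt{P(x)P(-x)},\qquad V=-\log\inf_w E\,e^{-w\cdot Y}.$$

Here $C$ is the Chernoff information between the two values of $T$, and $V\le C$. These quantities are exact rates. If $n$ copies of a tree with imperfect first-hand observers are joined at the root, the Bayes error is $e^{-nC+o(n)}$ and the best vote has error $e^{-nV+o(n)}$ (Theorem 2 and Lemma 3).

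## 3. VOTING WITH GUARANTEES

### 3.1 Guarantees for the Best Weights

Setting each weight to the log-odds of the source's accuracy gives no guarantee.

**Example 2.** *Take $n$ independent sources of accuracy 0.6, together with $n+1$ exact copies of one further observer of accuracy 0.6. Log-odds weights are all equal, so the copies decide every vote and the error is 0.4. The Bayes error is exponentially small in $n$.*

Our main result says that good weights nevertheless always exist.

**Theorem 1.** *Every provenance tree satisfies $V\ge\kappa C$, where $\kappa=(3-\sqrt5)/2$.*

The main difficulty is that a loss at each level of the tree could accumulate. To rule this out, we follow a one-parameter family of exponential moments of the vote while noise is added continuously to an edge. We construct a lower barrier for this family that survives drops, flips and the joining of subtrees.

### 3.2 Guarantees with Ground Truth Data

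Let $G$ be a sample of $|G|\ge2$ independent labeled objects. Let $\hat w$ be the output of empirical risk minimization (ERM): any vector whose average log-loss $\log(1+e^{-Tw\cdot X})$ on $G$ is within $1/|G|$ of the infimum.

**Theorem 2.** *For every provenance tree,*

$$E\,\mathrm{err}(\hat w)\le3e^{-\kappa C}+O\!\left(\frac{|S|\log|G|}{|G|}\right),$$

*with an absolute implied constant. Suppose also that every edge at the root has $A_e\le1-\delta$ for some $\delta>0$. Put $B=\log\frac1{2\,\mathrm{err}^*}$ and $\ell=\max\{2,\frac12\log\frac1\delta\}$. Then*

$$B-\ell\sqrt B\le C\le B.$$

For fixed $\delta$ and enough ground truth, SLiMFast therefore has error at most $(\mathrm{err}^*)^{\kappa-o(1)}$ as $\mathrm{err}^*\to0$, uniformly over all trees. Without the condition on $\delta$, the standard bound $\mathrm{err}^*\ge e^{-2C}/4$ still gives $3(4\,\mathrm{err}^*)^{\kappa/2}$ plus the sampling term.

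*Takeaways.* Discriminative training protects against copying along any tree, even though the model is misspecified and no copier is identified. By Example 2, the weights that achieve this need not encode source accuracies.

## 4. THE LIMITS OF FIXED WEIGHTS

### 4.1 Adding Copying Features

A *rule of degree $d$* predicts $1$ exactly when $F(X)>0$, for a polynomial $F$ of degree at most $d$. Any function of $k$ reports is a polynomial of degree at most $2k$. These rules therefore include the pairwise model of [1] and all its analogues of fixed order.

**Theorem 3.** *For every $d\ge1$ and $\epsilon>0$, there is a provenance tree with an imperfect first-hand observer that has the following property. If $n$ copies are joined at the root and $n$ is large, every rule of degree $d$ has error at least $(\mathrm{err}^*)^{\kappa+\epsilon}$.*

The construction shows where the golden ratio comes from. An observer is wrong with probability $e^{-2\Lambda}$. Its claim spreads by a critical branching process and reaches nobody with probability about $e^{-\Lambda}$, so $C\approx\Lambda$. A common rescaled weight $w$ gives the exponent

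$$\Lambda\min\Big\{\frac w{1+w},\;2-\frac w{1-w}\Big\}$$

to first order. The first term accounts for true claims that spread too little, and the second for false claims that spread too much. They balance when $w^2+w=1$, at the value $\kappa\Lambda$.

### 4.2 Beyond Trees

**Theorem 4.** *Let one observer have accuracy $3/4$. Its claim reaches each of $k\ge2$ sources directly with probability $1/k$. It also reaches a relay with probability $1/k$, and the relay passes it to every source. These events are independent, and a source reports the claim if it receives it. Then $C\ge0.08$, while $V\le-\log(1-1/k)$.*

*Takeaways.* Copying features may help on a given dataset, but they leave the worst-case exponent on trees unchanged. A second route to a source removes the guarantee for weighted voting altogether.

## 5. RELATED WORK

**Data fusion with dependent sources.** Log-odds voting is optimal for independent sources [3]. Dong et al. [2] detect copiers and discount their votes. Their copiers may mix copied values with their own observations, which our model does not cover. Balasubramanian et al. [4] identify Ising models in which the Bayes rule is linear, and they separate the Bayes rule from rules that assume independence. We bound the loss of the best linear rule when the Bayes rule is not linear.

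**Linear estimators on trees.** Without drops, our model is broadcasting on a tree. Evans et al. [5] analyze weighted majorities through effective conductance, and Pemantle and Peres [6] give an exact capacity criterion for reconstruction. Without flips, the model is percolation. There Lyons [7] showed that a weighted second moment determines the survival probability within a factor of two, and Marchal [8] sharpened the bound. Theorem 1 is a large-deviation counterpart of these results that covers both kinds of noise.

The closest exponential bounds are those of Peres and Roch [9], for regular trees in the Kesten–Stigum phase, and of Roch [10], for phylogenies. They control linear estimators without comparing them with the Bayes exponent. Garnier-Brun et al. [11] study logistic regression on the binary broadcast tree by the replica method. Koehler and Mossel [12] show that low-degree polynomials can fail to reconstruct the root for other channels.

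**Missing inputs.** Encoding silence as $0$ is zero imputation. Reyero Lobo et al. [13] show that missing inputs generally make logistic models misspecified. Verchand and Montanari [14] compare imputation with conjectured Bayes errors in high dimensions.

## 6. CONCLUSION

We determined the worst-case cost of using one weight per source when claims are copied along a tree. Voting retains a fraction $(3-\sqrt5)/2$ of the Bayes exponent, ERM achieves this fraction, and features of fixed order cannot improve it. The results concern binary values and symmetric errors. We leave open larger domains, and whether the power $\kappa$ of $\mathrm{err}^*$ holds uniformly as $\delta\to0$.

# APPENDIX

## A. STANDARD TOOLS

**Kearns–Saul inequality** (see [15]). If $Y\in\{-1,1\}$ has mean $\theta\in(0,1)$, then for all real $w$,

$$\log Ee^{w(Y-\theta)}\le\frac{\theta w^2}{2\operatorname{artanh}\theta}.$$

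**Relative VC bound** [16, Section 5]. Consider a class of events of VC dimension $D$ and $n$ independent samples. With probability at least $1-\eta$, every event in the class, with probability $R$ and empirical frequency $\hat R$, satisfies

$$R\le2\hat R+\frac4n\big(D\log(2n+1)+\log(4/\eta)\big).$$

**Hypercontractivity** [17, Chapter 10]. Let $Q$ be a law with finite support. If $F$ is a sum of functions that each depend on at most $d$ coordinates, then $\|F\|_4\le K\|F\|_2$ under $Q^n$. The constant $K$ depends only on $Q$ and $d$.

**Kolmogorov and Yaglom limits** [18]. Let $H_k$ be the size of generation $k$ of a critical branching process with offspring variance $\sigma^2\in(0,\infty)$. Then $\Pr(H_k>0)\sim2/(\sigma^2k)$. Given $H_k>0$, the variable $2H_k/(\sigma^2k)$ converges in law to an exponential of mean one.

**Danskin's theorem.** Consider the maximum of a jointly $C^1$ function over a compact set. Its directional derivative in the remaining variables is the largest directional derivative among the maximizers. If the maximizer is always unique, the maximum is $C^1$.

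## B. PROOFS

### B.1 Proof of Theorem 1

We may assume that every leaf edge has $A_e<1$. To see this, multiply each $Y_s$ by an independent sign of mean $\theta<1$. By Jensen's inequality this cannot increase $V$, and the new $C$ converges to the old one as $\theta\to1$.

**Step 1: Quantities attached to a subtree.** Regard a subtree as a provenance tree of its own, with reports $X=TY$. Let $m=E[T\mid X]$ and $Z=\sqrt{1-m^2}$. Then $e^{-C}=EZ$. Define

$$e^{-\lambda}=EZ^2,\qquad \Delta=\lambda-C,\qquad z=\Delta/C.$$

The support of $Y$ is symmetric, so $Z>0$. Since $EY_s>0$, we have $Z\not\equiv1$. Hence $(EZ)^2\le EZ^2<EZ$, which gives $z\in(0,1]$.

For $u\in[0,1]$, put $\alpha=(1+u)/2$ and $\bar\alpha=1-\alpha$. Define

$$x(w)=-\log Ee^{-w\cdot Y},\qquad y(w)=\log Ee^{w\cdot Y},\qquad J(u)=\max_w\,[\alpha x(w)-\bar\alpha y(w)].$$

The support of $Y$ contains every sign vector. The objective is therefore strictly concave and tends to $-\infty$, so the maximizer is unique. Cauchy–Schwarz gives $y\ge x$, so $J(0)=0$. Also $J\ge0$ and $J(1)=V$.

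By Danskin's theorem, $J'=(x+y)/2$ at the maximizer. Thus, at the maximizer,

$$x=J+(1-u)J',\qquad -y=J-(1+u)J'.\tag{1}$$

Since $uJ'=J+(y-x)/2$, we have $J'\ge0$ for $u>0$.

**Step 2: The barrier.** Put $v=\sqrt{1-u^2}$ and $u_0=2/\sqrt5$. Define the $C^1$ functions

$$j(u)=\begin{cases}(1-v)/2,&u\le u_0,\\ \kappa-(1-u),&u\ge u_0,\end{cases}\qquad h(u)=\begin{cases}0.4u^2,&u\le0.8,\\0.64u-0.256,&u\ge0.8.\end{cases}$$

Let $a=h-j$ and $b=2j-h$. Both are nonnegative (Appendix C). We prove that every subtree satisfies

$$J(u)\ \ge\ \Phi(u):=a(u)\lambda+b(u)C=C\,[(1-z)j(u)+zh(u)]\quad\text{for all }u\in[0,1].\tag{2}$$

Since $j(1)=\kappa$ and $h(1)=0.384>\kappa$, the case $u=1$ is the theorem.

Define

$$D_u(J,\tau)=\alpha e^{J+(1-u)\tau}+\bar\alpha e^{J-(1+u)\tau}-1,\qquad F_u(\tau)=\tfrac14(\cosh2\tau-1+u\sinh2\tau).$$

Both are nondecreasing in $\tau\ge0$, and $D_u$ is increasing in $J$. Appendix C proves the following two inequalities for all $u\in[0,1]$, $C>0$ and $z\in(0,1]$.

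**Lemma 1** (Drops). $D_u(\Phi,\Phi')\le a(e^\lambda-1)+b(e^C-1)$.

**Lemma 2** (Flips). $F_u(\Phi')\le a(e^\lambda-1)+b\left[\dfrac{e^{2C}-1}4+\dfrac{(e^C-1)^2}{2\Delta}\right]$.

The vector $Y$ is built from single noisy signs by three operations: joining independent vectors, multiplying by an independent sign, and multiplying by an independent Bernoulli variable. We check (2) for a single sign and then for each operation.

**Step 3: A single sign.** Let $Y\in\{-1,1\}$ have mean $\theta\in(0,1)$. Then $Z$ is constant, so $z=1$ and $\Phi=hC$. Apply the Kearns–Saul inequality to $x$ and $y$ and optimize over $w$. This gives $J(u)\ge\frac12u^2\theta\operatorname{artanh}\theta$. Moreover,

$$\theta\operatorname{artanh}\theta=\sum_{k\ge1}\frac{\theta^{2k}}{2k-1}\ge\sum_{k\ge1}\frac{\theta^{2k}}{2k}=C.$$

Since $h\le0.4u^2$, (2) follows.

**Step 4: Joining.** Let $Y=(Y_1,Y_2)$ have independent parts. Both $J$ and $C$ add. Since $a\ge0$, it suffices to show $\lambda\le\lambda_1+\lambda_2$, which is a familiar property of $\chi^2$-information.

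Let $E_\otimes$ denote expectation under the product of the laws of $X_1$ and $X_2$. The joint law has density $1+m_1m_2$ with respect to this product, and $Z=Z_1Z_2/(1+m_1m_2)$. Since $m_1$ is symmetric,

$$EZ^2=E_\otimes\frac{Z_1^2Z_2^2}{1+m_1m_2}=E_\otimes\frac{Z_1^2Z_2^2}{1-m_1^2m_2^2}\ge EZ_1^2\,EZ_2^2.$$

**Step 5: Adding noise continuously.** Dots denote derivatives in a time parameter $t\ge0$.

*Drops.* Multiply $Y$ by a Bernoulli variable of mean $e^{-t}$. Each of $1-e^{-C}$, $1-e^{-\lambda}$, $1-e^{-x}$ and $1-e^{y}$ is multiplied by $e^{-t}$. For fixed $w$, this gives

$$\dot C=1-e^C,\qquad\dot\lambda=1-e^\lambda,\qquad\dot x=1-e^x,\qquad\dot y=e^{-y}-1.$$

By Danskin's theorem, (1) and Lemma 1,

$$\dot J=-D_u(J,J'),\qquad\dot\Phi\le-D_u(\Phi,\Phi').\tag{3}$$

*Flips.* Multiply $Y$ by a sign of mean $e^{-t/2}$. The sum of $e^{-x}$ and $e^y$ is unchanged, and their difference is multiplied by $e^{-t/2}$. Hence $\dot x=\frac14(1-e^{x+y})$ and $\dot y=\frac14(e^{-x-y}-1)$.

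The law of $X$ is unchanged, and $m$ is multiplied by $e^{-t/2}$. So $Z^2$ has derivative $1-Z^2$, and

$$\dot\lambda=1-e^\lambda,\qquad-\dot C=\frac{e^C}2\Big(E[1-Z]+E\frac{1-Z}Z\Big).$$

By Cauchy–Schwarz, $E[(1-Z)/Z]\ge(E[1-Z])^2/E[Z(1-Z)]$. Using also $1/(1-e^{-\Delta})\ge\frac12+\frac1\Delta$, we obtain

$$-\dot C\ge\frac{e^C-1}2\Big(1+\frac{e^C-1}{1-e^{-\Delta}}\Big)\ge\frac{e^{2C}-1}4+\frac{(e^C-1)^2}{2\Delta}.$$

By Danskin's theorem and Lemma 2,

$$\dot J=-F_u(J'),\qquad\dot\Phi\le-F_u(\Phi').\tag{4}$$

**Step 6: Comparison.** We finish with the usual maximum principle. Under either kind of noise, let $M(t)=\min_u[J(u)-\Phi(u)]$, and assume $M(0)\ge0$.

Suppose $M(t)<0$, and let $u$ be a minimizer. Then $u>0$, because $J(0)=\Phi(0)=0$. Minimality from the left gives $0\le J'(u)\le\Phi'(u)$, and we also have $J(u)<\Phi(u)$. By (3) or (4) and monotonicity, $\dot J(u)\ge\dot\Phi(u)$.

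By Danskin's theorem, $M$ thus has a nonnegative right derivative whenever it is negative. Since $M$ is continuous, it never becomes negative. This proves (2). ∎

### B.2 Proof of Theorem 2

Since $\log(1+e^{-t})\le e^{-t}$, the expected empirical log-loss of $\hat w$ is at most $e^{-V}+1/|G|$. Each training error costs at least $\log2$. The events $\{y:w\cdot y\le0\}$ have VC dimension at most $|S|$. Integrating the relative VC bound over $\eta$ gives

$$E\,\mathrm{err}(\hat w)\le\frac2{\log2}\,e^{-V}+O\!\left(\frac{|S|\log|G|}{|G|}\right).$$

Theorem 1 now gives the first claim.

For the second claim, let $Q(x)=e^C\sqrt{P(x)P(-x)}$ and $L(x)=\log(P(x)/P(-x))$. Then

$$e^{-B}=e^{-C}E_Qe^{-|L|/2},$$

so $C\le B$. Split $L=\sum_iL_i$ and $C=\sum_iC_i$ over the branches at the root. Under $Q$ the $L_i$ are independent and symmetric, and $|L_i|\le\log(1/\delta)$. Also,

$$e^{C_i}=E_Q\cosh(L_i/2)\ge1+E_QL_i^2/8.$$

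If $C_i\le1$, this gives $E_QL_i^2\le16C_i$. Otherwise $E_QL_i^2\le C_i\log^2(1/\delta)$. Hence $E_QL^2\le4\ell^2C$. Jensen's inequality yields $B\le C+\ell\sqrt C\le C+\ell\sqrt B$. ∎

### B.3 Proof of Theorem 3

Let $V_d=-\log\inf_fEe^{-f(Y)}$, where $f$ ranges over odd polynomials of degree at most $d$. Thus $V_1=V$.

**Lemma 3.** *Let $Y$ have finite support that is symmetric about zero. Given reports $TY_1,\dots,TY_n$, where the $Y_i$ are independent copies of $Y$, the best rule of degree $d$ has error $\exp(-nV_d+O(\sqrt n))$.*

*Proof.* An odd function that is nonzero on the support takes a negative value there. The infimum is therefore attained, say at $f$. By Markov's inequality, the rule defined by $\sum_if(TY_i)$ has error at most $e^{-nV_d}$.

For the lower bound, let $Q=e^{V_d-f}P$. By stationarity, every odd monomial of degree at most $d$ has mean zero under $Q$. The same holds under $Q^n$, since an odd monomial has odd degree in at least one copy.

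Let $F$ define a rule, and put $H(y)=F(y)-F(-y)$. If $H(y)\le0$, the rule errs for at least one value of $T$. Its error is thus at least $\frac12P^n(H\le0)$.

Under $Q^n$, the function $H$ has mean zero. Hölder's inequality and hypercontractivity give $\|H\|_1\ge\|H\|_2^3/\|H\|_4^2\ge\|H\|_2/K^2$. Also,

$$\tfrac12\|H\|_1=E_{Q^n}\max\{-H,0\}\le\|H\|_2\,Q^n(H\le0)^{1/2}.$$

So $Q^n(H\le0)\ge1/(4K^4)$, a bound that also holds when $H$ vanishes on the support.

Finally, $dP^n/dQ^n=\exp(-nV_d+\sum_if(Y_i))$ and $E_Qf=0$. By Chebyshev's inequality, the sum is $O(\sqrt n)$ outside an event of $Q^n$-probability $1/(8K^4)$. The lower bound follows, uniformly in $F$. ∎

The Bayes error of $n$ copies is at most $e^{-nC}$. It therefore suffices to construct a tree with $V_d<(\kappa+\epsilon)C$.

**Step 1: The tree.** Fix $\Lambda>2$ and integers $k$ and $M$.

- The root has one child, joined by an edge of selectivity $1$ and accuracy $A=1-e^{-2\Lambda}$. All other edges have accuracy $1$.
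- To this child we attach $\lceil\Lambda k/4\rceil$ complete binary trees of depth $k$, using edges of selectivity $1$. Edges inside these trees have selectivity $1/2$. We call their bottom nodes *hubs*.
- Each hub has $M$ sources as children, with selectivity $1/M$.

Then $Y=\omega R$, where $\omega$ is a sign and $R\in\{0,1\}^S$ is independent of it. Let $\psi(t)=Ae^{-t}+(1-A)e^t$. For odd $f$, we have $Ee^{-f(Y)}=E\psi(f(R))$.

**Step 2: Higher degrees vanish as $M\to\infty$.** Let $\mathbf N$ be the vector of report counts at the hubs, and let $N$ be their sum. As $M\to\infty$, the law of $\mathbf N$ converges to a law $P_\infty$ in which each hub that is reached produces an independent Poisson(1) count.

Let $f_M$ be optimal and set $g_M(\mathbf N)=E[f_M(R)\mid\mathbf N]$. The conditional mean of a monomial is a constant times a product of falling factorials of the counts. So $g_M$ is a polynomial of degree at most $d$, and $g_M(0)=0$. By convexity, $E\psi(g_M(\mathbf N))\le e^{-V_d}\le1$. For each count vector $\mathbf n$, this implies

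$$|g_M(\mathbf n)|\le-\log\big((1-A)\Pr(\mathbf N=\mathbf n)\big).$$

Thus $g_M$ stays bounded on the grid of counts in $\{0,\dots,d\}$, and so do its coefficients.

Let $g$ be a subsequential limit. All hubs are reached with positive probability, so the Poisson probabilities give $|g(t\mathbf n)|=O(t\log t)$ for each fixed $\mathbf n$. The top homogeneous part of a nonzero $g$ is nonzero at some count vector. Hence $g$ is linear.

The automorphisms of the tree act transitively on the hubs. Averaging $g$ over them makes its coefficients equal and does not increase $E_\infty\psi(g)$. By Fatou's lemma,

$$\liminf_{M\to\infty}e^{-V_d}\ge\inf_{w\in\mathbb R}E_\infty\psi(wW_k),\qquad W_k=4N/k.\tag{5}$$

**Step 3: The limit $k\to\infty$.** The reached nodes of each binary tree form a critical branching process with variance $1/2$. By the Kolmogorov and Yaglom limits, $4/k$ times the number of reached hubs converges in law to $W$, a sum of Poisson($\Lambda$) many independent exponentials of mean one. By the law of large numbers for the Poisson counts, $W_k$ has the same limit. We have

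$$Ee^{wW}=\exp\frac{\Lambda w}{1-w}\quad(w<1),\qquad\Pr(W=0)=e^{-\Lambda}.$$

Let $w_0=(\sqrt5-1)/2$, so that $w_0/(1+w_0)=\kappa$ and $w_0/(1-w_0)=2-\kappa$. Treating $w\le w_0$ and $w\ge w_0$ separately, the infimum in (5) is at least

$$\min\{A\,E_\infty e^{-w_0W_k},\ (1-A)E_\infty e^{w_0W_k}\}.$$

The lower limit of this quantity as $k\to\infty$ is at least $\frac12e^{-\kappa\Lambda}$.

On the other hand, $e^{-C}\le\Pr(N=0)+2\sqrt{A(1-A)}$. As $M\to\infty$ and then $k\to\infty$, the upper limit of the right side is at most $3e^{-\Lambda}$. Therefore

$$\limsup_{k\to\infty}\,\limsup_{M\to\infty}\frac{V_d}C\le\frac{\kappa\Lambda+\log2}{\Lambda-\log3}.$$

This is less than $\kappa+\epsilon$ for large $\Lambda$. ∎

### B.4 Proof of Theorem 4

Let $N$ be the number of reports. Then $\Pr(N>0)\ge1-1/e$, $EN\le2$ and $EN^2\ge k$. The first bound gives

$$e^{-C}=1-\Pr(N>0)(1-\sqrt3/2)<0.92.$$

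By symmetry and convexity, it suffices to consider equal weights $w$ in the definition of $V$. With $A=3/4$, we have $\psi''\ge1/2$, so $\psi(t)\ge1-t/2+t^2/4$. Thus

$$E\psi(wN)\ge1-|w|+kw^2/4\ge1-1/k.\qquad∎$$

## C. THE BARRIER INEQUALITIES

Write $q=j'$, $r=h'$, $\xi=uq-2j$ and $\zeta=2h-ur$. Directly from the definitions,

$$0\le q\le1,\quad vq\le\frac u2,\quad j\le\frac{1-v}2,\quad0\le r\le0.64,\quad h\le0.4u^2,\quad r^2\le1.6h.$$

For $u\le u_0$, we have $q=u/(2v)$ and $\xi=(1-v)^2/(2v)$. We distinguish two ranges of $u$.

*Range I: $u\le0.8$.* Put $\beta=1/(1+v)\in[1/2,5/8]$. Then

$$a=(0.4-\beta/2)u^2,\qquad b=(\beta-0.4)u^2,\qquad\zeta=0,\qquad q\le2/3.$$

*Range II: $u\ge0.8$.* Here $r=0.64$, $q\in[2/3,1]$ and $\zeta=0.64(u-0.8)$. We need four further facts.

- The function $a$ decreases, with $a(u_0)>0.04$ and $a(1)>0$.
- We have $b(0.8)=0.144$ and $b'=2q-0.64>0.69$.
- We have $b\ge0.216q$. Equality holds at $u=0.8$. On $[0.8,u_0]$, the derivative of $b-0.216q$ is $2q-0.64-0.108(1+4q^2)^{3/2}$. This is concave in $q$ and positive at $q=2/3$ and $q=1$. Beyond $u_0$, $q$ is constant and $b$ increases.
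- We have $\xi\le\min\{0.342,\ 2/15+2.21(u-0.8)\}$. On $[0.8,u_0]$, $\xi$ is convex because $\xi''=uq''$, and its endpoint values are $2/15$ and $0.3416\ldots$ Beyond $u_0$, it decreases to $1-2\kappa>0$.

In particular, $a,b,\xi,\zeta\ge0$ on $[0,1]$. Both lemmas are trivial at $u=0$, so we assume $u>0$.

### C.1 Proof of Lemma 1

The function $g(t)=(e^t-1-t)/t^2$ is positive and increasing on $\mathbb R$. Since $0\le\Phi'\le C$, we have $\Phi\le uC$. Both exponents in $D_u(\Phi,\Phi')$ are therefore at most $C$. Under the weights $\alpha$ and $\bar\alpha$, their mean is $\Phi$ and their mean square is $\Phi^2+v^2\Phi'^2$. Hence

$$D_u(\Phi,\Phi')\le\Phi+g(C)(\Phi^2+v^2\Phi'^2).$$

Since $\lambda\ge C$, the right side of the lemma is at least $\Phi+g(C)(a\lambda^2+bC^2)$. After dividing by $C^2$, it suffices to prove

$$\Psi(z):=j+a(2z+z^2)-(j+za)^2-v^2(q+za')^2\ge0.$$

As $\Psi$ is quadratic, $\Psi(z)=\Psi(0)(1-z^2)+\Psi'(0)z(1-z)+\Psi(1)z^2$. We show that the three coefficients are nonnegative.

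1. $\Psi(0)=j-j^2-v^2q^2$. This vanishes for $u\le u_0$ and increases in $u$ afterwards.

2. $\Psi'(0)=2(a-ja-v^2qa')$. We have $ua'=2a-\xi-\zeta\le2a$ and $vq\le u/2$, so $v^2qa'\le va$. Also $j+v\le1$.

3. $\Psi(1)=h+2a-h^2-v^2r^2\ge h+2a-h(0.4+1.2v^2)$. In Range II, $0.4+1.2v^2<1$. In Range I, $h+2a=h(3-2.5\beta)$, so we need $2.5/(1+v)+1.2v^2\le2.6$. The left side is convex in $v$, and it equals $2.5$ at $v=0$ and $2.45$ at $v=1$. ∎

### C.2 Proof of Lemma 2

Fix $u$ and $z$, and put

$$\gamma=(1-z)q+zr,\qquad\eta=\frac{1+z}2,\qquad c_n=\frac{4(1-2^{-n})}{n+1}.$$

Then $\Phi'=\gamma C$, $\lambda=2\eta C$ and $\Delta=zC$. We expand both sides of the lemma in $C$ and compare the coefficients of $(2C)^n/(4\,n!)$ for $n\ge1$. On the left, the coefficient is $u\gamma^n$ for odd $n$ and $\gamma^n$ for even $n$. On the right, it is

$$R_n=4a\eta^n+b(1+c_n/z).$$

It suffices to prove $u\gamma\le R_1$, and $\gamma^n\le R_n$ for $n\ge2$. We use the following facts:

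$$c_1=c_2=1,\qquad c_3=\tfrac78,\qquad c_{n+1}\ge\tfrac34c_n\ \ (n\ge2),\qquad nc_n\ge\tfrac{21}8\ \ (n\ge3).$$

**Case 1: $n=1$.** Rearranging and applying the AM–GM inequality,

$$R_1-u\gamma=(1-z)(b-\xi)+\frac{(1-z)^2}zb+z\zeta\ge(1-z)\big(b-\xi+2\sqrt{b\zeta}\big).$$

In Range I, we have $\xi\le b$. Indeed, this reads $(1-v)/(2v)\le0.6-0.4v$. The left side is convex, and the inequality holds at $v=0.6$ and $v=1$.

In Range II, the facts above give $\xi-b\le\min\{0.2,\ 1.52(u-0.8)\}$. If $\xi>b$, then

$$(\xi-b)^2\le0.304(u-0.8)\le4\cdot0.144\cdot0.64\,(u-0.8)\le4b\zeta.$$

**Case 2: $n\ge2$, Range I.** We have $\gamma^2\le(1-z)q^2+zr^2$ and $\eta^2\ge z$. We claim that

$$(1-z)q^2+zr^2\le4az+b(1+1/z)\quad\text{for }0<z\le1,\tag{6}$$

$$(1-z)q^2+zr^2\le4b\quad\text{for }0<z\le1/3.\tag{7}$$

Divide both by $u^2$. The right sides become affine in $\beta$. The left side becomes convex in $\beta$, since $q^2/u^2=\beta^2/(4(1-\beta)^2)$ and $r^2/u^2=0.64$. So it suffices to check the two endpoints.

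| $\beta$ | Left side | Right side of (6) | Right side of (7) |
|---|---|---|---|
| $1/2$ | $0.25+0.39z$ | $0.1+0.6z+0.1/z$ | $0.4$ |
| $5/8$ | at most $0.7$ | $0.225+0.35z+0.225/z$ | $0.9$ |

In both rows, (7) is immediate and (6) follows from AM–GM.

In this range $\gamma\le2/3$. If $z\ge1/3$, then (6) gives $\gamma^2\le R_2$. Also $\eta\ge2/3$, so $R_{n+1}\ge\gamma R_n$, and induction finishes the proof. If $z\le1/3$, then (7) gives $\gamma^2\le b(1+c_2/z)$, and induction gives $\gamma^n\le b(1+c_n/z)$.

**Case 3: $n=2$, Range II.** We again prove (6). Its right side equals $2hz+b(1+1/z-2z)$, which increases in $u$. Its left side is constant for $u\ge u_0$. We may therefore assume $u\le u_0$, where $a\ge0.04$. It suffices to show

$$(1-z)q^2+0.4096z\le0.16z+0.216q(1+1/z).$$

By convexity in $q$, we check the two endpoints, using AM–GM.

- At $q=2/3$, the left side is at most $4/9$. The right side is at least $0.144+2\sqrt{0.16\cdot0.144}>0.447$.
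- At $q=1$, the inequality is $0.784\le0.7504z+0.216/z$. Its right side exceeds $0.8$.

**Case 4: $n\ge3$, Range II.** It suffices to show $\gamma^n\le0.216q(1+c_n/z)$. By convexity in $q$, we again check the two endpoints.

At $q=2/3$, convexity in $z$ and the bound $1/z\ge2-z$ give

$$\gamma^3\le0.263+0.034(1-z)\le0.27+0.126(1-z)\le0.144(1+c_3/z).$$

Larger $n$ follow by induction, since $\gamma\le2/3$.

At $q=1$, put $t=0.36nz$. Then $\gamma^n=(1-0.36z)^n\le e^{-t}$ and $c_n/z\ge0.945/t$. The tangent bound $e^t\ge e^{0.6}(0.4+t)$ and AM–GM give

$$e^t\Big(1+\frac{0.945}t\Big)\ge1.82\Big(1.345+t+\frac{0.378}t\Big)\ge1.82\cdot2.57>\frac1{0.216}.$$

This proves Lemma 2 and completes the proof of Theorem 1. ∎
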